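# Size-Independent Bounds on Fluctuations of First Passage Times in Classical and Quantum Markov Lattice Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the fluctuations of first passage times (FPTs) of jump counts and currents in classical and quantum lattice systems with bounded, finite-range generators. The constants do not depend on the size of the system. Suppose that, in dimension $D$, the mean rate of each counted channel relaxes at least as fast as $t^{-\alpha}$ from every initial state, with $\alpha\neq(D+1)/2$. Suppose also that the mean rate of the observable per channel has a positive lower bound. We prove: (i) at stationarity, the FPT to level $k$ deviates from its typical value by a fraction $\gamma\le1$ with probability at most $C\exp(-ck\gamma^{\nu})$, where $\nu=\max\{2,(D+1)/\alpha\}$; (ii) this exponent is optimal under these assumptions; (iii) for counting observables, if $\alpha>(D+1)/2$ and coincidence rates also relax, the moderate deviation rate at levels of at least two counts per channel is given exactly by the Fano factor. For translation-invariant models, with no relaxation assumption, we prove: (iv) FPTs of counts concentrate uniformly in the size and the initial state exactly when all homogeneous stationary states of the infinite system have the same count rate. Under a noise condition, this is equivalent to the absence of a first-order dynamical phase transition at zero counting field.

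## 1 Introduction and Summary of Results

The time that a monitored system needs to produce $k$ detector clicks is a basic measure of its precision. Thermodynamic uncertainty relations bound the fluctuations of such first passage times (FPTs) from below [2, 3]. Bakewell-Smith, Girotti, Guţă and Garrahan [1] obtained bounds from above, extending the "inverse" uncertainty relations of [4, 5] to FPTs. They asked for bounds covering all deviations of arbitrary counts, for bounds on currents, and for bounds in terms of quantities more accessible than a spectral gap.

For many-body systems there is a further difficulty. The exponent in the two-sided bound of [1] is proportional to the gap of the chain observed at the jump times. This gap is $O(1/n)$ even for $n$ independent copies of a classical system. A relative deviation $\gamma$ is then bounded by $\exp(-ck\gamma^2/n)$, whereas one expects $\exp(-ck\gamma^2)$.

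Using the gap of the generator, as in [4, 5, 6], cannot repair this in general. The East model has a size-independent gap [7], yet it can remain inactive at a cost per unit time that does not grow with its size [8]. This is a first-order dynamical phase transition. A size-independent inverse uncertainty relation therefore needs a condition that excludes such transitions.

We show that relaxation of the *mean* click rates is enough, and we determine how fast it has to be. Let $T(k)$ be the FPT to level $k$ of a count or current with stationary rate $a$, in a $D$-dimensional system with a bounded finite-range generator. Our results are as follows.

(i) Suppose the mean rate of each counted channel relaxes at least as fast as $t^{-\alpha}$ from every initial state, with $\alpha\ne(D+1)/2$. Suppose also that $a$ is at least proportional to the number of counted channels. Then at stationarity, for every $k>0$ and $0<\gamma\le1$,
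$$
\mathbb P\left(\left|\frac{aT(k)}k-1\right|>\gamma\right)\le Ce^{-ck\gamma^\nu},\qquad \nu=\max\left\{2,\frac{D+1}\alpha\right\},
$$
with $c,C$ independent of the size (Theorem 1). No detailed balance, irreducibility or spectral gap is assumed.

(ii) The exponent $\nu$ is optimal in this class, which includes inhomogeneous systems (Proposition 4). Thus $(D+1)/2$ is the threshold for size-independent Gaussian tails.

(iii) Above the threshold, suppose that coincidence rates also relax and that $k$ is at least twice the number of channels. Then the moderate deviations of the FPT of a count have probability $\exp[-(1+o(1))k\gamma^2/2F]$, where $F>0$ is the Fano factor (Theorem 3).

(iv) For a translation-invariant model, let $[a_-,a_+]$ be the range of count rates of the homogeneous stationary states of the infinite system. Passage at a rate outside this interval is exponentially unlikely in $k$, uniformly in large sizes and in the initial state. The corresponding tail bounds fail at rates in its interior. Under a noise condition, $a_\pm$ are the one-sided slopes of the dynamical free energy at zero (Theorem 5).

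Several earlier results are close to these. For classical systems, coupling methods give concentration when the total influence of a local change is finite [9, 10]. Obtaining this by summing $t^{-\alpha}$ over a light cone requires $\alpha>D+1$. Multiscale bounds are known for random fields built from independent variables [11, 12], and the value $1/2$ of our threshold at $D=0$ is familiar from stationary sequences [13]. For quantum systems with detailed balance, Benoist, Hänggli and Rouzé [14] derived Gaussian bounds for homodyne signals from transportation inequalities. The classical antecedent of (iv) is due to Dai Pra [15], and the quantum relation between dynamical and static transitions has been studied in models [16, 17]. To our knowledge, (i)–(iv) are new for interacting quantum systems.

The classical arguments condition on the configuration of the system. In the quantum case one can condition only on the clicks, and this can change the state far from where they occur. We therefore work with the click record alone. A multi-region Lieb–Robinson bound shows that expectations over distant blocks nearly factorise, with one small error per block. We then run an induction on the counting field, in which the bound at a larger field controls the rare blocks at a smaller one.

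Section 2 treats systems with relaxing rates, and Section 3 treats translation-invariant systems. Each gives notation, results and examples. Section 4 concludes, and the proofs are in the Appendices.

## 2 Concentration Bounds for FPTs in Systems with Relaxing Rates

### 2.1 Preliminaries and Notation

Let $\Lambda\subset\mathbb Z^D$ be finite, with $D\ge1$ and distances measured in the maximum norm. Put $d=D+1$. Each site carries a Hilbert space of arbitrary finite dimension.

Each channel $j$ has a position $x_j\in\Lambda$, and at most $m$ channels share a position. The channel has a Hamiltonian $H_j=H_j^*$ and a jump operator $L_j$. Both have norm at most one and are supported on $Z_j=\{x\in\Lambda:|x-x_j|\le r\}$, where $r\ge1$. In the Heisenberg picture the generator is
$$
\mathcal L=\sum_j\mathcal L_j,\qquad \mathcal L_j(X)=\mathrm i[H_j,X]+\mathcal J_j(X)-\tfrac12\{f_j,X\},
$$
where $\mathcal J_j(X)=L_j^*XL_j$ and $f_j=L_j^*L_j$. We write $\mathcal T_t=e^{t\mathcal L}$.

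Classical spin systems are included by taking $H_j=0$ and one jump operator for each local transition. Periodic boundary conditions are included by folding the torus onto a box.

Let $N_j(t)$ be the number of clicks in channel $j$ up to time $t$. Let $\mathbb P_\rho$ be the law of the record for the initial state $\rho$, and $\varrho_t$ the conditional state; see [1, Sec. 3.1]. We use three standard facts.

- Given the record up to time $t$, the later record has law $\mathbb P_{\varrho_t}$. We call this the Markov property.
- The intensity of $N_j$ is $\mathrm{tr}(\varrho_tf_j)\le1$. Hence the $N_j$ are dominated by independent Poisson processes of rate one.
- For a bounded function $U$ of the record, there is an operator $\mathbf E[U]$ such that $\mathbb E_\rho U=\mathrm{tr}(\rho\,\mathbf E[U])$ for all $\rho$.

Fix a set $\mathfrak A$ of $n$ channels and weights $w_j\in[-1,1]$, and define
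$$
K(t)=\sum_{j\in\mathfrak A}w_jN_j(t),\qquad T(k)=\inf\{t:K(t)\ge k\}.
$$
We call $K$ a *counting observable* if all $w_j\ge0$. Currents have weights of both signs.

**Hypothesis 1 (Relaxation of mean rates).** There are $M,\alpha>0$ and real numbers $a_j$ such that
$$
\|\mathcal T_t(f_j)-a_j\|\le\phi(t):=M(1+t)^{-\alpha},\qquad j\in\mathfrak A,\ t\ge0.
$$

This says that the mean click rate of channel $j$ at time $t$ is within $\phi(t)$ of $a_j$, whatever the preparation. Every stationary state $\sigma$ then has $\mathrm{tr}(\sigma f_j)=a_j\in[0,1]$. We set
$$
a=\sum_{j\in\mathfrak A}w_ja_j,\qquad \nu=\max\{2,d/\alpha\},\qquad q=\frac\nu{\nu-1}\in(1,2].
$$

The second hypothesis is used only for the sharp constant.

**Hypothesis 2 (Relaxation of coincidence rates).** There are a stationary state $\sigma$ and a function $\phi_2(R,t)$, tending to zero as $t\to\infty$ for each $R$, such that
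$$
\|\mathcal T_t(X)-\mathrm{tr}(\sigma X)\|\le\phi_2(R,t)
$$
whenever $X=\mathcal J_i\mathcal T_u(f_j)$ with $i,j\in\mathfrak A$, $|x_i-x_j|\le R$ and $0\le u\le R$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Results

#### 2.2.1 Concentration Bound for Counts and Currents

**Theorem 1 (Size-independent fluctuations of FPTs).** *Assume Hypothesis 1 with $\alpha\ne d/2$, and let $\sigma$ be a stationary state.*

1. *There is $B$, depending only on $D,r,m,M,\alpha$, such that*
$$
\log\mathbb E_\sigma e^{s(K(t)-at)}\le B\,nt\,|s|^q,\qquad t>0,\ |s|\le1.
$$
2. *Suppose $a\ge a_0n$ with $a_0>0$. There are $c,C>0$, depending only on $D,r,m,M,\alpha,a_0$, such that*
$$
\mathbb P_\sigma\left(\left|\frac{aT(k)}k-1\right|>\gamma\right)\le C\exp\left(-ck\min\{\gamma^\nu,\gamma\}\right),\qquad k,\gamma>0. \tag{1}
$$
3. *In the setting of part 2, the bound (1) holds for every initial state, provided $\gamma\le1$ and $k\ge Cn\gamma^{-1-1/\alpha}$.*

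The proof is in Appendix B. The condition in part 3 asks the passage time to exceed a transient whose length does not depend on the size. If $\alpha=d/2$, one can decrease $\alpha$ slightly and obtain (1) with any $\nu>2$.

Integrating (1) against $2\gamma\,d\gamma$ gives an inverse uncertainty relation for the variance.

**Corollary 2.** *In the setting of Theorem 1(2), for every $k\ge1$,*
$$
\frac{\mathrm{var}_\sigma T(k)}{(k/a)^2}\le Ck^{-2/\nu}.
$$

The threshold has a simple meaning. In a space-time box of side $\ell$, memory of the past shifts the mean count by at most a constant times $\ell^{d-\alpha}$. The shot noise is of order $\ell^{d/2}$. Gaussian tails hold when the shot noise is the larger of the two.

#### 2.2.2 The Sharp Constant

**Theorem 3 (Matching upper and lower bounds).** *Assume Hypothesis 1 with $\alpha>d/2$, and Hypothesis 2.*

1. *For every $\eta>0$ there is $s_\eta>0$, depending only on $\eta,D,r,m,M,\alpha,\phi_2$, such that*
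$$
\left|\log\mathbb E_\sigma e^{s(K(t)-at)}-\frac{s^2}2\mathrm{var}_\sigma K(t)\right|\le\eta s^2nt,\qquad t\ge1,\ |s|\le s_\eta .
$$
2. *Take a sequence of systems and counting observables sharing the parameters $D,r,m,M,\alpha,\phi_2$, with $a\ge a_0n$ for a fixed $a_0>0$. Suppose that $k\ge2n$, $\gamma\downarrow0$, $k\gamma^2\to\infty$ and $k^{-1}\mathrm{var}_\sigma K(k/a)\to F>0$. Then, for either sign,*
$$
\frac1{k\gamma^2}\log\mathbb P_\sigma\left(\pm\left(\frac{aT(k)}k-1\right)>\gamma\right)\longrightarrow-\frac1{2F}.
$$

The proof is in Appendix C. The size may stay fixed or grow as fast as $k$, and $\gamma$ may tend to zero arbitrarily slowly.

### 2.3 Examples

#### 2.3.1 Rapidly Mixing Systems

Suppose that local observables relax exponentially in operator norm, uniformly in their position and in $\Lambda$. This property is known as local rapid mixing; see [18, 19] for its derivation from global rapid mixing. Then Hypothesis 1 holds for every $\alpha$.

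Hypothesis 2 holds as well, because the Lieb–Robinson bound [20] approximates $\mathcal J_i\mathcal T_u(f_j)$ uniformly by local operators. Theorems 1 and 3 therefore apply, with $\nu=2$.

#### 2.3.2 A Model Attaining the Exponent

Place classical spins $S_x=\pm1$ on $\{0,\dots,\ell-1\}^D$, with $\ell\ge2$. The spin at the origin flips at rate $1/\ell$. Every other spin copies its parent at rate one, where the parent is found by lowering the first non-zero coordinate by one.

Put $\gamma=\ell^{-\alpha}$. At each site add a counted channel with weight one and jump operator $\sqrt{(1+\gamma S_x)/2}$. Here $r=1$ and $m=3$.

**Proposition 4 (Optimality).** *This model satisfies Hypothesis 1 with $a_j=1/2$ and with $M$ independent of $\ell$. In its classical stationary state,*
$$
\liminf_{k\to\infty}\frac1k\log\mathbb P_\sigma\left(\frac{aT(k)}k>1+\gamma\right)\ge-4\gamma^{d/\alpha}.
$$

The proof is in Appendix B. Letting $\ell\to\infty$ shows that $\nu$ in (1) cannot be taken smaller than $d/\alpha$. A Poisson process shows that it cannot be taken smaller than $2$.

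## 3 Concentration Bounds for FPTs in Translation-Invariant Systems

### 3.1 Preliminaries and Notation

In this section Hypotheses 1 and 2 are not assumed. All sites of $\mathbb Z^D$ carry the same Hilbert space and $m$ channels. The operators and weights are translates of those at the origin. For a cube $\Lambda$, we keep the channels whose ball of radius $r$ lies in $\Lambda$, and take $\mathfrak A$ to be all of them.

The infinite system has a strongly continuous semigroup $\mathcal T^\infty_t$ on the quasi-local algebra. For local $X$ and bounded times, $\|\mathcal T_t(X)-\mathcal T_t^\infty(X)\|$ tends to zero as the distance from the support of $X$ to $\Lambda^c$ grows [20, Theorem 3 and its proof].

Let $f=\sum_{x_j=0}w_jf_j$. Define $a_+$ and $a_-$ as the maximum and minimum of $\omega(f)$ over the states $\omega$ invariant under both translations and $\mathcal T_t^\infty$. The dynamical free energy per site is
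$$
\theta_\Lambda(s)=\lim_{t\to\infty}\frac1{t|\Lambda|}\log\sup_\rho\mathbb E_\rho e^{sK(t)},
$$
where the limit exists by the Markov property and subadditivity. Put $\theta_0(s)=\max\{sa_+,sa_-\}$.

**Hypothesis 3 (Noise condition).** There is $C$ such that $\mathcal T_{1*}(\rho)\ge e^{-C|\Lambda|}\mathbf 1$ for all large cubes and all states $\rho$. Here $\mathcal T_{1*}$ is the Schrödinger-picture evolution over unit time.

### 3.2 Results

**Theorem 5 (Concentration and coexistence).**

1. *For every $\eta>0$ there is $s_\eta>0$ such that, for all sufficiently large $|\Lambda|$ and $t$, all $\rho$, and all $|s|\le s_\eta$,*
$$
\log\mathbb E_\rho e^{sK(t)}\le(\theta_0(s)+\eta|s|)\,|\Lambda|t .
$$
2. *Let $K$ be a counting observable. Let $y>0$ with $y\ne a_\pm$, and put $k=y|\Lambda|t$. A bound*
$$
\sup_\rho\mathbb P_\rho(T(k)\le t)\le e^{-ck},
$$
*with some $c>0$ and for all sufficiently large $|\Lambda|$ and $t$, holds if and only if $y>a_+$. The corresponding bound for $\{T(k)>t\}$ holds if and only if $y<a_-$.*
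3. *Under Hypothesis 3, both $\liminf_\Lambda\theta_\Lambda(s)$ and $\limsup_\Lambda\theta_\Lambda(s)$ equal $\theta_0(s)+o(s)$ as $s\to0$. They therefore have a kink at $s=0$ if and only if $a_-<a_+$.*

The proof is in Appendix D. Parts 1 and 2 require no relation between $|\Lambda|$ and $t$.

### 3.3 Examples

#### 3.3.1 The East Model

Count all flips in the East model with density $c\in(0,1)$. The equilibrium state has rate $2c^2(1-c)$. The empty configuration of the infinite chain is stationary with rate zero. Thus $a_-=0<a_+$, and there is no uniform bound on late passage, in agreement with [8]. The obstruction is a stationary state of the infinite system, although the finite chain with a facilitating boundary is irreducible and uniformly gapped.

#### 3.3.2 Systems with Local Depolarising Noise

Let $E_Z$ be the normalised partial trace over $Z$. Suppose that the channels include depolarising noise $\lambda(E_Z-\mathrm{id})$ on every ball $Z$ of radius $r$, for some $\lambda>0$. Then Hypothesis 3 holds.

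To see this, note that the map
$$
X\mapsto G^*X+XG+\delta^{-2}X+\delta^2G^*XG=(\delta^{-1}+\delta G)^*X(\delta^{-1}+\delta G)
$$
is completely positive. If $G$ is supported on $Z$, then $E_Z$ dominates a positive multiple of $X\mapsto G^*XG$ in the completely positive order. Taking $\delta$ small shows that $\mathcal L+C|\Lambda|\,\mathrm{id}-\frac\lambda2\sum_ZE_Z$ is completely positive. Hence $\mathcal T_1$ dominates $e^{-C'|\Lambda|}\prod_ZE_Z$, which is a multiple of the fully depolarising map.

## 4 Conclusions

In a finite-range Markov system, uniform polynomial relaxation of the mean click rates controls the tails of FPTs of counts and currents, independently of the size. The best general exponent is $\max\{2,(D+1)/\alpha\}$ when $\alpha\ne(D+1)/2$. For translation-invariant models, the only obstruction to uniform concentration of counts is the coexistence of stationary states with different rates.

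We have not optimised the constants in Theorem 1, or determined the corrections at $\alpha=(D+1)/2$. The results do not exclude dynamical transitions at non-zero counting field. Long-range and unbounded interactions would require a replacement for Lemma 6 below.

## Appendix A: Estimates for the Click Record

### A.1 Factorisation over Distant Blocks

For Hamiltonian dynamics, Lieb–Robinson errors that multiply over separated regions were obtained in [21]. We need a version for monitored dissipative dynamics, which we prove by extending the iteration of [20].

**Lemma 6.** *There are $v\ge1$ and a function $\varepsilon(\ell)=Ce^{-c\ell}$, depending only on $D,r,m$, such that the following hold whenever $0\le t_0\le t_1$ and $\ell\ge v(1+t_1)$.*

*(a) Let $Q_b$ be finitely many cubes of side at most $\ell^2$, at mutual distance at least $\ell$. Let $U_b$ be a bounded complex function of the increments $N_j(t_1)-N_j(t_0)$ with $x_j\in Q_b$. Then*
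$$
\Big\|\mathbf E\Big[\prod_bU_b\Big]\Big\|\le\prod_b\Big(\|\mathbf E[U_b]\|+\varepsilon(\ell)\|U_b\|_\infty\Big).
$$

*(b) Under Hypothesis 1, if $i,j\in\mathfrak A$ and $|x_i-x_j|\ge\ell$, then*
$$
\|\mathcal T_{t_0}(\mathcal J_i-a_i)\mathcal T_{t_1-t_0}(f_j-a_j)\|\le(\phi(t_0)+2\varepsilon(\ell))^2 .
$$

*Proof.* Call two channels neighbours if their sets $Z_j$ intersect. Each channel has at most $\Delta=m(4r+1)^D$ neighbours, itself included. Put $v=160e^2r\Delta$ and $h=\lfloor\ell/(10r)\rfloor\ge\ell/(20r)$.

*Counters and cuts.* Attach a classical counter to each channel positioned in one of the cubes. Observables become bounded operator-valued functions $X(\mathbf n)$ of the counter readings. While the counters run, the jump term of such a channel is $L_j^*X(\mathbf n+\mathbf e_j)L_j$.

Start from $O(0)=\prod_bU_b$. Evolve it for time $t_1-t_0$ with the counters running, and then for time $t_0$ with the counters stopped. The value of $O(t_1)$ at $\mathbf n=0$ is $\mathbf E[\prod_bU_b]$.

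Let $Q_b^+$ be the set of sites within distance $\ell/4$ of $Q_b$. Let $\mathcal C_b$ be the set of channels $j$ for which $Z_j$ meets both $Q_b^+$ and its complement. Multiply the terms $\mathcal L_j$ with $j\in\mathcal C_b$ by a parameter $\lambda_b\in[0,1]$, and write $\partial_b=\partial/\partial\lambda_b$. The resulting generator, and each of its partial sums, generates unital completely positive maps, which are contractions.

*Probes.* Let $P_j=\mathrm{id}-E_{Z_j}$, where $E_Z$ is the normalised partial trace over $Z$. Then $\|P_j\|\le2$. For a channel without a counter, $\mathcal L_j=\mathcal L_jP_j$ and $\|\mathcal L_j\|\le4$.

We define probes for block $b$ as follows.

- The derivative $\partial_b$ is a probe of order $h$.
- For $0\le l<h$, the map $P_j$ is a probe of order $l$ if $j$ can be reached from $\mathcal C_b$ in at most $h-1-l$ steps between neighbours.

In the second case, every site of $Z_j$ is at distance between $\ell/20$ and $9\ell/20$ from $Q_b$. So probes of different blocks have disjoint supports. Since $\ell/20>r$, these supports do not meet any channel with a counter.

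We claim that, for probes $\mathcal D_b$ of orders $l_b$, one for each block in any subcollection,
$$
\Big\|\prod_b\mathcal D_b\,O(t)\Big\|\le\|O(0)\|\prod_bc_b\frac{(8\Delta t)^{l_b}}{l_b!}. \tag{2}
$$
Here $c_b=|\mathcal C_b|$ if $\mathcal D_b=\partial_b$, and $c_b=2$ otherwise.

We use induction on $\sum_b(l_b+1)$. With no probes, (2) is contractivity. A probe of order zero can be removed at the cost of a factor 2. So suppose that all orders are positive.

The left side of (2) vanishes at $t=0$. Differentiate $\prod_b\mathcal D_bO(t)$ in time. The terms of the generator that meet none of the probes $P_j$ commute with them, and together they generate contractions. The remaining terms are of two kinds.

- If $\mathcal D_b=P_j$, each neighbour $i$ of $j$ contributes $P_j\mathcal L_iP_i$, with a coefficient in $[0,1]$. Its norm is at most $8$ times that of the expression in which $P_j$ is replaced by the probe $P_i$ of order $l_b-1$.
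- If $\mathcal D_b=\partial_b$, each $i\in\mathcal C_b$ contributes $\mathcal L_iP_i$. Its norm is at most $4$ times that of the expression in which $\partial_b$ is replaced by the probe $P_i$ of order $h-1$.

By induction, the total norm of these terms is at most the time derivative of the right side of (2). Duhamel's formula proves the claim.

In particular, each derivative $\partial_b$ contributes at time $t_1$ a factor at most
$$
|\mathcal C_b|\left(\frac{8e\Delta t_1}h\right)^h\le C\ell^{2D}e^{-h}\le\frac{\varepsilon(\ell)}2,
$$
for a suitable choice of the constants in $\varepsilon$.

*Expansion.* The fundamental theorem of calculus, applied in each variable, gives
$$
O(t_1)\big|_{\lambda=1}=\sum_S\int_{[0,1]^S}\prod_{b\in S}\partial_b\,O(t_1)\Big|_{\lambda_b=0\text{ for }b\notin S}\,d\lambda_S ,
$$
where $S$ runs over all sets of blocks. When $\lambda_b=0$, the region $Q_b^+$ evolves in isolation. At $\mathbf n=0$ it contributes a tensor factor $A_b$, which is $\mathbf E[U_b]$ for the isolated region. Apply (2) to the remaining factor, whose initial value is $\prod_{b\in S}U_b$. Summing over $S$ gives
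$$
\Big\|\mathbf E\Big[\prod_bU_b\Big]\Big\|\le\prod_b\Big(\|A_b\|+\tfrac12\varepsilon(\ell)\|U_b\|_\infty\Big).
$$
The same expansion with a single block gives $\|A_b-\mathbf E[U_b]\|\le\frac12\varepsilon(\ell)\|U_b\|_\infty$. This proves (a).

For (b), take the two cubes $\{x_i\}$ and $\{x_j\}$, with no counters. Start from $O(0)=f_j-a_j$, and apply $\mathcal J_i-a_i$ after time $t_1-t_0$. Every probe annihilates $O(0)$. The inserted map has norm at most 2, commutes with all probes, and acts inside the isolated region of $\{x_i\}$. The argument therefore applies with each $\|U_b\|_\infty$ replaced by 2. The two single-block norms are at most $\phi(t_0)$ and $\phi(t_1)\le\phi(t_0)$. ∎

### A.2 Unbounded Block Variables

Write $\bar x$ for $x$ clipped to the interval $[-1,1]$.

**Lemma 7.** *In the geometry of Lemma 6(a), let $X_b$ be a real function of the increments in $Q_b$. Suppose that $p\ge4$, $h_b\in[0,1]$, and*
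$$
\log\mathbb E_\rho\exp\Big(p\sum_b\xi_bX_b\Big)\le\sum_b|\xi_b|h_b\qquad\text{for all }\rho\text{ and all }\xi_b\in\{0,\pm1\}. \tag{3}
$$
*Put $\delta=4e^{-p}$, $\mu_b=\sup_\rho\mathbb E_\rho X_b$ and $W_b=\sup_\rho\mathbb E_\rho X_b^2$. Then $W_b\le4h_b/p^2$, and for every $\rho$,*
$$
\log\mathbb E_\rho\exp\Big(p\sum_b|X_b-\bar X_b|\Big)\le2\delta\sum_bh_b, \tag{4}
$$
$$
\log\mathbb E_\rho\exp\Big(\sum_bX_b\Big)\le\sum_b\big(\mu_b+3W_b+3\delta h_b+4\varepsilon(\ell)\big). \tag{5}
$$

*Proof.* Let $\psi(x)=\cosh(px)-1$. By (3), $\mathbb E_\rho\psi(X_b)\le e^{h_b}-1\le2h_b$. Since $\psi(x)\ge p^2x^2/2$, the bound on $W_b$ follows.

For $|x|>1$ we have $\delta\psi(x)\ge e^{p(|x|-1)}$. Hence, for all $x$, we have $|x-\bar x|\le\delta\psi(x)$ and
$$
e^{p|x-\bar x|}\le1+\delta\psi(x)=(1-\delta)+\tfrac\delta2e^{px}+\tfrac\delta2e^{-px}.
$$
Multiply over the blocks, expand, and apply (3) to each term. The result is at most $\prod_b(1-\delta+\delta e^{h_b})$, which proves (4).

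Next,
$$
e^{2\bar x}\le1+2\bar x+5\bar x^2\le1+2x+5x^2+2\delta\psi(x).
$$
Lemma 6(a) therefore gives
$$
\log\mathbb E_\rho e^{2\sum_b\bar X_b}\le\sum_b\big(2\mu_b+5W_b+4\delta h_b+e^2\varepsilon(\ell)\big).
$$
Combining this with (4) by the Cauchy–Schwarz inequality proves (5). ∎

### A.3 Second Moments

Assume Hypothesis 1. A *statistic* is a random variable
$$
Y=\sum_{j\in J}c_j\big(N_j(t_1)-N_j(t_0)-a_j(t_1-t_0)\big),\qquad J\subset\mathfrak A .
$$
Its *start* is $t_0$, its *duration* is $t_1-t_0$, and its *volume* is $\operatorname{vol}Y=|J|(t_1-t_0)$. It has *amplitude* $s$ if all $|c_j|\le s$. For $s\le1$, Poisson domination gives
$$
\log\mathbb E_\rho e^Y\le(e^s-1+s)\operatorname{vol}Y\le3s\operatorname{vol}Y. \tag{6}
$$

The Dyson expansion of the record gives the usual formula for the second moment,
$$
\mathbb E_\rho Y^2=\sum_jc_j^2\int_{t_0}^{t_1}\mathrm{tr}(\rho\mathcal T_uf_j)\,du+2\sum_{i,j}c_ic_j\iint_{t_0<u'<u<t_1}G_{ij}(u',u)\,du'du, \tag{7}
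$$
where
$$
G_{ij}(u',u)=\mathrm{tr}\big[\rho\,\mathcal T_{u'}(\mathcal J_i-a_i)\mathcal T_{u-u'}(f_j-a_j)\big].
$$
For $R$ a power of 2, call the pair of points $(i,u'),(j,u)$ *$R$-local* if $u-u'<R-1$ and $|x_i-x_j|<4vR$.

**Lemma 8.** *Let $\alpha>d/2$, and let $Y$ have amplitude $s$ and satisfy $\phi(t_0)^2\operatorname{vol}Y\le1$. Then, for every $\rho$,*
$$
\mathbb E_\rho Y^2\le C_0s^2\operatorname{vol}Y.
$$
*The pairs that are not $R$-local make a total contribution to (7) of absolute value at most*
$$
C\big(R^{d/2-\alpha}+\phi(t_0)^2\operatorname{vol}Y\big)s^2\operatorname{vol}Y.
$$
*The constants depend only on $D,r,m,M,\alpha$. In a stationary state, both bounds hold for every statistic, with $\phi(t_0)$ replaced by zero.*

*Proof.* Take $s=1$. Let $A$ be the supremum of $\mathbb E_\rho Y'^2/\operatorname{vol}Y'$ over the restrictions $Y'$ of $Y$ to a subset of $J$ and a subinterval. By (7), $A$ is finite.

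Consider (7) for one such restriction, and fix the later point $(j,u)$. Sort the earlier points by the integer $l\ge0$ for which
$$
2^l-1\le u-u'<2^{l+1}-1.
$$
Call an earlier point *near* if $|x_i-x_j|<4v2^l$, and *far* otherwise.

The near points with a given $l$ define a restriction $Y_l$ of volume at most $C2^{ld}$. Their contribution, apart from the factor $2c_j$, is $\mathbb E_\rho[Y_l(\mathrm{tr}(\varrho_uf_j)-a_j)]$. Condition on the record up to time $u-2^l+1$, which determines $Y_l$. Hypothesis 1 bounds the absolute value of this contribution by
$$
\phi(2^l-1)\,\mathbb E_\rho|Y_l|\le C\sqrt A\;2^{l(d/2-\alpha)}. \tag{8}
$$

A far point at distance $\ell$ has $\ell\ge4v$ and $u-u'\le\ell/(2v)$. Apply Lemma 6(b) with time measured from $\max\{0,u'-\ell/(4v)\}$. The total elapsed time is at most $3\ell/(4v)$, so the lemma applies. It gives
$$
|G_{ij}(u',u)|\le C\ell^{-2\alpha}+2\phi(t_0)^2 .
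$$
There are $O(\ell^{D-1})$ channels at distance $\ell$, and the time lag ranges over an interval of length $O(\ell)$. So the far points contribute at most
$$
C\sum_\ell\ell^{D-2\alpha}+2\phi(t_0)^2\operatorname{vol}Y. \tag{9}
$$

Both (8) and (9) are summable, because $2\alpha>D+1$. Summing over $j$ and integrating over $u$ gives $A\le C+C\sqrt A$. Hence $A\le C_0$.

The pairs that are not $R$-local are exactly the near pairs with $2^l\ge R$ and the far pairs with $\ell\ge4vR$. The tails of (8) and (9) give the second bound. In a stationary state we may shift the time interval and let $t_0\to\infty$. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 4

### B.1 Induction on the Counting Field

**Proposition 9.** *Assume Hypothesis 1 with $\alpha\ne d/2$. There is $B\ge1$, depending only on $D,r,m,M,\alpha$, with the following property. Let $Y$ be a statistic of amplitude $s\in(0,1]$, and let $\tau$ be the minimum of $1$ and its duration. If its start is at least $\tau^{-1/d}s^{-(q-1)/\alpha}$, then*
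$$
\log\mathbb E_\rho e^Y\le Bs^q\operatorname{vol}Y\qquad\text{for every }\rho. \tag{10}
$$

*Proof.* Let $\chi=2^d\ge4$. Choose $p\ge4$ so that $4e^{-p}(p\chi)^q\le1/4$. If $q<2$, require also that $4p^{q-2}\chi^q\le1/4$. The constant $B$ is chosen after $p$, and every requirement that $B$ be large is uniform in $s$ and $\tau$.

Fix $\tau$ and put
$$
y=B^{1/2}s^{q-1},\qquad g=g(s)=\tau^{-1/d}y^{-1/\alpha}.
$$
We prove (10) for all statistics with this $\tau$ whose start is at least $g(s)$. This implies the proposition.

If $Bs^{q-1}\ge3$, then (10) follows from (6). Otherwise $y\le3B^{-1/2}$. For large $B$, the number $g$ is then large and $p\chi s\le1$. It suffices to deduce the statement at amplitude $s$ from the statement at amplitude $p\chi s$, since finitely many such steps reach the range covered by (6).

*Blocks.* If the duration is less than $g$, use a single time slab. Otherwise divide the time interval into equal slabs with lengths in $[g,2g]$. In both cases the slabs have the same value of $\tau$ as $Y$. Divide space into cubes of side $\ell=\lceil4vg\rceil$.

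A block is the product of a slab and a cube that contains a channel of $Y$. Let $X_b$ be $\chi$ times the restriction of $Y$ to block $b$. Then
$$
\tau\le\operatorname{vol}X_b\le C\tau g^d=Cy^{-d/\alpha}.
$$

Colour the blocks by the parities of their $d$ indices. As in the standard treatment of partly dependent sums [22], Hölder's inequality gives
$$
\log\mathbb E_\rho e^Y\le\frac1\chi\sum_{\text{colours}}\log\mathbb E_\rho\exp\Big(\sum_{b\text{ of that colour}}X_b\Big).
$$
Slabs of one colour are separated by at least $g$, and the first starts at a time at least $g$. By the Markov property, it is enough to treat one slab of one colour, starting at time $g$, uniformly in the initial state. Such a slab ends by time $3g$, so its cubes satisfy the conditions of Lemma 6(a).

*The inductive input.* The variable $p\sum_b\xi_bX_b$ is a statistic of amplitude $p\chi s$, and $g(s)\ge g(p\chi s)$. So the induction hypothesis gives (3) with
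$$
h_b=B(p\chi s)^q\operatorname{vol}X_b\le C(p\chi)^q\,Bs^qy^{-d/\alpha}.
$$
If $\alpha<d/2$, then $(q-1)d/\alpha=q$, and so $Bs^qy^{-d/\alpha}=B^{1-d/(2\alpha)}$. If $\alpha>d/2$, then $q=2$, and so $Bs^qy^{-d/\alpha}=y^{2-d/\alpha}$. In both cases $h_b\le1$ for large $B$.

Lemma 7, together with $\mu_b\le\chi s\phi(g)\operatorname{vol}X_b$, now gives
$$
\log\mathbb E_\rho e^Y\le\sum_b\big(s\phi(g)\operatorname{vol}X_b+W_b+\delta h_b+\varepsilon(\ell)\big),
$$
where the sum is over all blocks.

*Closing the induction.* For large $B$, each of the four terms is at most $\frac14Bs^q\operatorname{vol}X_b$.

1. For the first term, $s\phi(g)\le Msy=MB^{1/2}s^q$.
2. If $q<2$, use $W_b\le4h_b/p^2$ and the choice of $p$. If $q=2$, then $\phi(g)^2\operatorname{vol}X_b\le Cg^{d-2\alpha}\le1$, and Lemma 8 gives $W_b\le C_0\chi^2s^2\operatorname{vol}X_b$.
3. The bound on $\delta h_b$ follows from the choice of $p$.
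4. Since $\varepsilon$ decays exponentially and $y^2\le3s^{q-1}$,
$$
\varepsilon(\ell)\le Cg^{-d-2\alpha\nu}\le C\tau y^{2\nu}\le C3^\nu s^q\operatorname{vol}X_b .
$$

Summing over the blocks proves (10). ∎

### B.2 Proof of Theorem 1

In a stationary state, a statistic can be shifted to an arbitrarily late start without changing its law. Part 1 therefore follows from Proposition 9.

For parts 2 and 3, define $s>0$ by
$$
s^{q-1}=\frac{a_0\min\{\gamma,1\}}{32B}.
$$
Since $a_0\le1$, we have $s\le1/32$. Also $s\gamma=c\min\{\gamma^\nu,\gamma\}$. For $u\le(1+\gamma)k/a$ we have $2Bs^qnu\le s\gamma k/8$. We claim that, in both parts,
$$
\log\mathbb E\,e^{\pm s(K(u)-au)}\le s\gamma k/4,\qquad 0\le u\le(1+\gamma)k/a. \tag{11}
$$

At stationarity, (11) follows from part 1. For a general initial state, let $g_0=s^{-(q-1)/\alpha}\ge1$. If $u\le g_0+1$, use (6). Otherwise split the interval at $g_0$ and use the Cauchy–Schwarz inequality, with (6) on the first piece and (10) on the second. In either case the left side of (11) is at most $6sng_0+2Bs^qnu$. This proves (11) when $k\ge48ng_0/\gamma$, which has the form of the condition in part 3.

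*Late passage.* Let $t=(1+\gamma)k/a$. If $T(k)>t$, then $K(t)-at<-\gamma k$. By (11) and the Chernoff bound, this has probability at most $e^{-3s\gamma k/4}$.

*Early passage.* This event is empty for $\gamma\ge1$. After changing the constants, we may assume that $\gamma\le1/2$. A current need not be monotone, so we use a time grid.

Let $t=(1-\gamma)k/a$, so that $t\ge\gamma k/n$. Choose $\zeta\in[\gamma k/(16n),\gamma k/(8n)]$ such that $t/\zeta$ is an integer. For $1\le i\le t/\zeta$, put
$$
u_i=t-i\zeta,\qquad y_i=\tfrac12(\gamma k+ai\zeta),
$$
so that $k-au_i=2y_i$.

If $T(k)\in(u_i,u_i+\zeta]$, then either $K(u_i)-au_i\ge y_i$, or at least $y_i$ clicks in $\mathfrak A$ occur in that interval. By (11), the first event has probability at most $e^{-sy_i/2}$. By Poisson domination, the second has probability at most $e^{-y_i+2n\zeta}\le e^{-y_i/2}$. Summing over $i$ gives
$$
\mathbb P(T(k)\le t)\le\frac8{sa\zeta}\,e^{-s\gamma k/4}\le\frac{128}{a_0s\gamma k}\,e^{-s\gamma k/4}.
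$$
If $s\gamma k\ge1$, this is at most $(128/a_0)e^{-s\gamma k/4}$. If $s\gamma k<1$, the latter expression exceeds one. This proves (1). ∎

### B.3 Proof of Proposition 4

For $x\ne0$ we have $\mathcal L(S_x)=S_{\mathrm{parent}(x)}-S_x$, and $\mathcal L(S_0)=-2S_0/\ell$. Thus $\|\mathcal T_tS_x\|$ is at most the survival probability of a walker that steps to its parent at rate one and is killed at the origin at rate $2/\ell$.

The walker makes at most $D\ell$ steps. The exponential moment of its lifetime at parameter $1/\ell$ is therefore at most $2(1-1/\ell)^{-D\ell}\le2\cdot4^D$. For each counted channel, it follows that
$$
\|\mathcal T_tf_j-\tfrac12\|\le4^D\ell^{-\alpha}e^{-t/\ell}\le M(1+t)^{-\alpha},\qquad M=4^D\sup_{u\ge0}(1+u)^\alpha e^{-u}.
$$

The configuration with all spins equal to $-1$ can be reached from every configuration, so it has positive stationary probability. It persists until time $t=(1+\gamma)k/a$ with probability $e^{-t/\ell}$. Given that it persists, $K(t)$ is Poisson with mean $(1-\gamma^2)k$. Hence $T(k)>t$ with conditional probability tending to one as $k\to\infty$. Finally, $a=\ell^D/2$, so $t/\ell\le4k\ell^{-d}=4k\gamma^{d/\alpha}$. ∎

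## Appendix C: Proof of Theorem 3

By changing the signs of the weights, we may take $s>0$ in part 1. Put $Y=s(K(t)-at)$ and $\Omega=s^2nt$. Lemma 8 gives $\mathbb E_\sigma Y^2\le C_0\Omega$.

Fix $\kappa\in(0,1/4)$. Below, $o(\cdot)$ refers to $s\to0$ at fixed $\kappa$, uniformly in the system and in $t\ge1$. Constants in $O(\cdot)$ do not depend on $\kappa$. Choose $\beta\in(1/\alpha,2/d)$ and $\beta'>0$ with $2\beta'+\beta d<2$, and set
$$
g=s^{-\beta},\qquad p=s^{-\beta'}.
$$
By stationarity, we may regard the process as having started at time $-g$.

*Step 1: blocks with thin separations.* If $t\le2g/\kappa^2$, take $[0,t]$ as a single slab. Otherwise divide it into equal periods with lengths in $[g/\kappa^2,2g/\kappa^2]$. Each period consists of a gap of length $g$ followed by a slab.

Let $\ell=\lceil4vg/\kappa^2\rceil$. Take a periodic array of cubes of side $\lceil\ell/\kappa^2\rceil$, separated by corridors of width $\ell$. Markov's inequality, applied to a uniformly random shift of the array, gives a shift with two properties:

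- the corridors contain $O(\kappa^2n)$ channels of $\mathfrak A$;
- only $o(n)$ channels of $\mathfrak A$ lie within distance $\sqrt g$ of a face of a cube.

This splits $Y$ into statistics of three kinds. There is a block statistic $X_b$ for each slab and each cube containing a channel of $\mathfrak A$. There is one corridor statistic over $[0,t]$. There is one statistic for each gap. The last two kinds have total volume $O(\kappa^2nt)$, and $1\le\operatorname{vol}X_b\le C_\kappa g^d$.

*Step 2: the variances add.* Let $V_b=\mathbb E_\sigma X_b^2$. Apply Lemma 8 to $Y$ and to each piece. Up to a total error $O(R^{d/2-\alpha}\Omega)$, only the first term of (7) and the $R$-local pairs contribute.

For fixed $R$, the $R$-local pairs whose points lie in different pieces have total measure $o(nt)$. The second moments of the corridor and gap statistics sum to $O(\kappa^2\Omega)$. Letting $R\to\infty$ after $s\to0$ gives
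$$
\sum_bV_b=\mathbb E_\sigma Y^2+O(\kappa^2\Omega)+o(\Omega). \tag{12}
$$

*Step 3: one block.* Consider one slab, with an arbitrary state $\rho$ at time $g$ before its start. Write $\Omega_b=s^2\operatorname{vol}X_b$, so that $s^2\le\Omega_b=o(1)$. The following estimates are uniform in $\rho$.

Since $\phi(g)=o(s)$, we have $\mathbb E_\rho X_b=o(\Omega_b)$.

Since $\phi(g)^2\operatorname{vol}X_b=o(1)$, Lemma 8 applies. On $R$-local pairs, Hypotheses 1 and 2 show that $G_{ij}$ is within $\phi_2(4vR,g)+2\phi(g)$ of its stationary value. The integrand in the first term of (7) is within $\phi(g)$ of its stationary value. Hence $\mathbb E_\rho X_b^2=V_b+o(\Omega_b)$.

Since $g\ge(ps)^{-1/\alpha}$, Proposition 9 gives (3) with $h_b=Bp^2\Omega_b=o(1)$. Splitting according to whether $|X_b|\le p^{-1/2}$, we obtain
$$
\mathbb E_\rho|X_b|^3\le p^{-1/2}C_0\Omega_b+Ce^{-\sqrt p/2}=o(\Omega_b).
$$

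For complex $|z|\le2$ and real $x$, we have $e^{z\bar x}=1+zx+z^2x^2/2+O(|x|^3)$. The norm of an operator is at most twice its numerical radius, so
$$
\big\|\mathbf E[e^{z\bar X_b}]-1-\tfrac12z^2V_b\big\|=o(\Omega_b). \tag{13}
$$

*Step 4: one slab.* Let $S'=\sum\bar X_b$ and $V'=\sum V_b$, with the sums over the blocks of the slab. The function
$$
\Phi(z)=e^{-z^2V'/2}\,\mathbb E_\rho e^{zS'}
$$
is entire, and $\Phi(0)=1$. Both $V_b^2$ and $\varepsilon(\ell)$ are $o(\Omega_b)$. So Lemma 6(a) and (13) give $|\Phi(z)|\le e^\Gamma$ on $|z|\le2$, where $0\le\Gamma=o(\sum\Omega_b)$. In particular,
$$
\log\mathbb E_\rho e^{S'/(1-\kappa)}\le\frac{V'}{2(1-\kappa)^2}+\Gamma .
$$

For a lower bound, slit the disc $|z|<2$ along $[1-2\kappa,1-\kappa]$. Let $\omega_\kappa>0$ be the harmonic measure of the slit seen from the origin. Since $\log|\Phi|$ is subharmonic,
$$
0=\log|\Phi(0)|\le\omega_\kappa\max_{\rm slit}\log\Phi+(1-\omega_\kappa)\Gamma .
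$$
So some $x$ in the slit has $\log\Phi(x)\ge-\Gamma/\omega_\kappa$. Jensen's inequality then gives
$$
\log\mathbb E_\rho e^{(1-\kappa)S'}\ge\frac{1-\kappa}x\log\mathbb E_\rho e^{xS'}\ge\frac{(1-2\kappa)^2}2V'-\frac{2\Gamma}{\omega_\kappa}.
$$

Both bounds are uniform in $\rho$, so the Markov property lets us add them over the slabs. Let $S$ be the sum of $\bar X_b$ over all blocks. Using (12), we get
$$
\begin{aligned}
\log\mathbb E_\sigma e^{S/(1-\kappa)}&\le\tfrac12\mathbb E_\sigma Y^2+O(\kappa\Omega)+o(\Omega),\\
\log\mathbb E_\sigma e^{(1-\kappa)S}&\ge\tfrac12\mathbb E_\sigma Y^2-O(\kappa\Omega)-o(\Omega).
\end{aligned} \tag{14}
$$

*Step 5: the remainder.* The difference $Y-S$ has three parts: the corridor statistic, the sum of the gap statistics, and $\sum_b(X_b-\bar X_b)$. Multiply each by a real number of modulus at most $3/\kappa$.

For the first two parts, the logarithm of the exponential moment is at most $B(3s/\kappa)^2\,O(\kappa^2nt)=O(\Omega)$. For the corridor, this follows from Proposition 9 and stationarity. For the gaps, it follows from Proposition 9 and the Markov property, since each gap is preceded by a gap-free interval of length $g\ge s^{-1/\alpha}$.

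For the third part, apply (4) in each slab. This gives the bound $8e^{-p}Bp^2\Omega=o(\Omega)$.

By Hölder's inequality, $\log\mathbb E_\sigma e^{\lambda(Y-S)}\le O(\Omega)$ for $|\lambda|\le1/\kappa$. Now apply convexity of the logarithmic moment generating function to the identities
$$
Y=(1-\kappa)\frac S{1-\kappa}+\kappa\,\frac{Y-S}\kappa,\qquad(1-\kappa)S=(1-\kappa)Y+\kappa\,\frac{(1-\kappa)(S-Y)}\kappa .
$$
Together with (14), this gives
$$
\left|\log\mathbb E_\sigma e^Y-\tfrac12\mathbb E_\sigma Y^2\right|\le O(\kappa\Omega)+o(\Omega).
$$
Choosing first $\kappa$ and then $s$ small proves part 1.

*Step 6: passage times.* Let $t_\pm=(1\pm\gamma)k/a$. Since $k\ge2n\ge2a$, eventually $t_\pm\ge1$. By Lemma 8, the increment of $K$ between $k/a$ and $t_\pm$ has variance $O(\gamma k)$. Hence $k^{-1}\mathrm{var}_\sigma K(t_\pm)\to F$.

Put $\Xi_\pm=(K(t_\pm)-at_\pm)/(\gamma k)$. Part 1, with $s=\lambda\gamma$, gives
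$$
\frac1{k\gamma^2}\log\mathbb E_\sigma e^{\lambda k\gamma^2\Xi_\pm}\to\frac{F\lambda^2}2\qquad\text{for every }\lambda\in\mathbb R .
$$
The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem [23, Theorem 2.3.6], $\Xi_\pm$ satisfies a large deviation principle with speed $k\gamma^2$ and rate function $x^2/(2F)$.

Since $K$ is non-decreasing, $\{T(k)>t_+\}=\{\Xi_+<-1\}$. Up to a null set, $\{T(k)<t_-\}=\{\Xi_-\ge1\}$. Part 2 follows. ∎

## Appendix D: Proof of Theorem 5

*Part 1.* For $g\ge1$, let $\ell=\lceil v(1+g)\rceil$ and let $Q$ be a cube of side $\ell$. Write $f^x$ for the translate of $f$ by $x$, and put
$$
A_g=\frac1{g\ell^D}\sum_{x\in Q}\int_0^g\mathcal T^\infty_u(f^x)\,du .
$$
We claim that $a_--\eta\le A_g\le a_++\eta$ for all large $g$.

Suppose not. Then there is a sequence $g\to\infty$, with states violating one of these inequalities. Average each state over translations by $Q$ and over times in $[0,g]$. Any weak-$*$ limit point of the averages is translation invariant and stationary. Its expectation of $f$ lies outside $[a_-,a_+]$, which is a contradiction.

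Tile $\Lambda\times[0,t]$ by blocks of side $\ell$ and duration $g$. Keep only the complete blocks that are far enough from $\Lambda^c$ for the finite and infinite evolutions of each $f^x$ to differ by at most $\eta$ up to time $g$. The required distance depends only on the model, $g$ and $\eta$.

Let $K_b$ be the contribution of such a block to $K(t)$. From any state at the beginning of the block,
$$
\pm\mathbb E K_b\le(\pm a_\pm+2\eta)\,g\ell^D .
$$

Take $X_b=\pm\lambda K_b$, with $\lambda=(2pmg\ell^D)^{-1}$. By Poisson domination, (3) holds with $h_b=1$ for the cubes of one parity class in one slab. The terms in (5) other than $\mu_b$ add up to at most
$$
12p^{-2}+12e^{-p}+4\varepsilon(\ell)
$$
per block. Choose first $p$ and then $g$ so large that this is at most $\eta/(2pm)=\eta\lambda g\ell^D$. Each block then contributes at most $\lambda(\pm a_\pm+3\eta)g\ell^D$. The Markov property adds these bounds over the slabs.

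Now use Hölder's inequality over the $2^D$ parity classes and the uncovered part of $\Lambda\times[0,t]$, with $s_\eta=\lambda/(2^D+1)$. By Poisson domination, the uncovered part contributes at most $2ms_\eta$ times its volume. Its volume fraction tends to zero as $|\Lambda|$ and $t$ grow. Hence, for large $|\Lambda|$ and $t$,
$$
\log\mathbb E_\rho e^{\pm s_\eta K(t)}\le s_\eta(\pm a_\pm+4\eta)|\Lambda|t .
$$
Jensen's inequality extends this to smaller $|s|$. Replacing $\eta$ by $\eta/4$ proves part 1.

*Part 2.* For $y>a_+$ and for $y<a_-$, the respective bounds follow from part 1 and the Chernoff bound.

For the converse, let $\rho_\pm$ be the restrictions to $\Lambda$ of invariant states attaining $a_\pm$. Put $\Xi=K(t)/(|\Lambda|t)$. For each fixed $t\ge1$,
$$
\mathbb E_{\rho_\pm}\Xi\to a_\pm\qquad\text{as }|\Lambda|\to\infty. \tag{15}
$$
Poisson domination gives $\mathbb E\,\Xi^2\le2m^2$.

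If $y<a_+$, the Cauchy–Schwarz inequality gives $\mathbb P_{\rho_+}(\Xi>y)\ge(a_+-y)^2/(8m^2)$ for large $\Lambda$. If $y>a_-$, then $\Xi\ge0$ gives $\mathbb P_{\rho_-}(\Xi<y)\ge(y-a_-)/(2y)$ for large $\Lambda$. Since $k=y|\Lambda|t\to\infty$, the corresponding exponential bounds fail.

*Part 3.* Part 1 gives $\limsup_\Lambda\theta_\Lambda(s)\le\theta_0(s)+o(s)$.

For the lower bound, fix $s$. Let $\mathcal E$ be the event that at most $C_1|\Lambda|$ clicks occur in $[0,1]$. With $C$ as in Hypothesis 3, Poisson domination allows us to choose $C_1$ so that $\mathbb P_\rho(\mathcal E^c)\le\frac12e^{-C|\Lambda|}$ for all $\rho$. Then, as operators,
$$
\mathbb E_\rho\big[e^{sK(1)}\varrho_1\big]\ge e^{-|s|C_1|\Lambda|}\big(\mathcal T_{1*}(\rho)-\mathbb P_\rho(\mathcal E^c)\mathbf 1\big)\ge e^{-C_2|\Lambda|}\rho_\pm ,
$$
with $C_2$ independent of $\Lambda$ and $\rho$.

Alternate intervals of length $1$ with intervals of length $t$. The Markov property and Jensen's inequality give
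$$
\theta_\Lambda(s)\ge\frac{-C_2+s\,|\Lambda|^{-1}\,\mathbb E_{\rho_\pm}K(t)}{1+t}.
$$
Let $|\Lambda|\to\infty$ using (15), and then let $t\to\infty$. This yields $\liminf_\Lambda\theta_\Lambda(s)\ge\theta_0(s)$. ∎
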